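\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Error Floors of EDMD-Based Observers:\\ Counting Sensors by Connecting Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Luenberger observer built on extended dynamic mode decomposition (EDMD) is a stable linear filter with a linear read-out. This paper asks when its ultimate error, in the worst case over a compact connected forward-invariant set of initial states, can be made arbitrarily small by the choice of dictionary.
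The answer depends on the number $q$ of orbits that connect hyperbolic equilibria and cycles. With fewer than $q$ generic smooth outputs, the error has a positive floor that no dictionary, model matrix, or gain removes. If the maximal invariant set consists of finitely many such equilibria, cycles, and connecting orbits, then $q$ generic outputs make the floor zero.
In particular, no finite number of generic outputs suffices for the van der Pol oscillator on a region containing its limit cycle and the interior of the cycle. For this oscillator we determine all polynomial outputs with zero floor, using the singularities of its solutions in complex time. They are exactly the outputs that are tied to the state by a linear differential equation with constant coefficients and that miss no harmonic of the cycle.
For the Hopf normal form with one coordinate measured, we find the floor near the bifurcation up to constant factors.
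\end{abstract}

\section{Introduction}
State estimation from a few measured outputs is a basic task in the monitoring and control of nonlinear systems. If nonlinear reconstruction is allowed, one generic output of a generic system determines the state \cite{takens, aeyels}. Nonlinear reconstruction maps are, however, costly to compute or to learn, which has motivated observers that are linear throughout.

The {\it Koopman operator} offers a route to such observers: the state is lifted by a dictionary of functions, a Luenberger observer runs in the lifted space, and the estimate is read out linearly. Surana and Banaszuk \cite{surana} used eigenfunctions for the lifting. Mohet et al.\ \cite{mohet} constructed a convergent infinite-dimensional observer for holomorphic systems with a stable equilibrium. Ye and Tang \cite{ye} identified a finite model by generator EDMD (gEDMD), bounded its remainder by a sector with constant $c_r$, and minimized the $L^2$-gain $\gamma^{1/2}$ from the remainder to the error. In their van der Pol experiment, raising the degree of the dictionary from $4$ to $8$ lowered the root mean square error from $0.123$ to $0.022$. Tang \cite{tang} later defined observability notions adapted to the linear read-out, with Gramian tests and with explicit conditions for discrete spectra.

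These results leave open \emph{whether a rich enough dictionary can make the error as small as desired}. Several known obstructions are related to this question. Liu et al.\ \cite{liu} rule out continuous one-to-one linear immersions for a class of systems with several limit sets. Their result concerns a lifted model that is not driven by measurements. Mesbahi et al.\ \cite{mesbahi} relate the number of measurements to eigenvalue multiplicities caused by symmetry. Koltai and Kunde \cite{koltai} relate linear prediction to cyclic vectors in $L^2$ of an invariant measure. Closest to our setting, Burguet and Shi \cite{burguet} study how many continuous functions are needed for their iterates under a homeomorphism to span all continuous functions densely. That number is at least the number of ergodic measures, and it is infinite under positive entropy. The van der Pol flow has two ergodic measures and zero entropy, so criteria of this kind suggest no serious obstacle.

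We show that for smooth outputs there is a stronger obstruction, carried by orbits that no invariant probability measure sees. Call the infimum of the worst-case ultimate error over all lifted observers the \emph{floor}.
\begin{itemize}
\item The floor is a distance to the span of the delayed outputs, and gEDMD with a suitable dictionary and noise-free data approaches it (Theorem~\ref{th:distance}).
\item If $q$ orbits connect hyperbolic equilibria or cycles, then fewer than $q$ generic outputs leave a positive floor. If the maximal invariant set consists of finitely many such equilibria, cycles, and connecting orbits, then $q$ generic outputs give floor zero (Theorem~\ref{th:count}). Orbits leaving the origin also bound $\gamma^{1/2}c_r$ from below, for dictionaries that contain the state and are comparable to it in norm (Theorem~\ref{th:certificate}).
\item For the van der Pol oscillator, where $q=\infty$, we determine all polynomial outputs with zero floor (Theorem~\ref{th:vdp}). For example, $y=x_1$ has floor zero, whereas $y=x_1+\epsilon x_1^2$ has a positive floor for every $\epsilon\ne0$.
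\end{itemize}

The floor is defined in \S\ref{sec:floor}, and sensors are counted in \S\ref{sec:count}. The van der Pol oscillator is treated in \S\ref{sec:vdp}. Further examples and conclusions follow in \S\ref{sec:examples} and \S\ref{sec:conclusion}.

\section{Lifted Observers and Their Error Floor}\label{sec:floor}
We study the system
\begin{equation}\label{eq:system}
\dot x=f(x),\qquad y=h(x),
\end{equation}
with $x\in\mc X\subset\mR^n$ and $y\in\mR^m$, $m\ge1$.
\begin{assumption}\label{as:standing}
Throughout, $f$ is $C^\infty$ with $f(0)=0$. The set $\mc X$ contains the origin and is compact, connected, and forward invariant.
\end{assumption}

Fix a closed ball $B$ with $\mc X$ in its interior, and cut off $f$ outside a neighborhood of $\mc X$ so that it generates a complete flow $\mc S^t$ on $B$. Fix an integer $d\ge1$. The outputs belong to the Banach space
$$\mc H_m=\{h\in C^d(B,\mR^m):h(0)=0\}.$$
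A property is \emph{generic} if it holds on a dense $G_\delta$ subset of $\mc H_m$. The Koopman operators $\mc K^tg=g\circ\mc S^t$ form a strongly continuous group on $\mc H_m$, and we write $\mc Lg=\nabla g\cdot f$. The symbol $x_k$ also denotes the $k$th coordinate function. The maximal invariant set
$$\textstyle\mc A=\bigcap_{t\ge0}\mc S^t(\mc X)$$
is the union of the complete orbits in $\mc X$. It is compact and connected.

\subsection{Form of the Observer}
\begin{definition}
A \emph{lifted observer} consists of a dictionary $\phi\in C^1(B,\mR^N)$ with $\phi(0)=0$ and $h=C\phi$ on $\mc X$, and of matrices $A,L,D$ with $A-LC$ Hurwitz. Its equations are
\begin{equation}\label{eq:observer}
\dot{\hat z}=A\hat z+L(y-C\hat z),\quad \hat x=D\hat z,\quad\hat z(0)=0.
\end{equation}
Its \emph{ultimate error} is
$$\limsup_{t\to\infty}\ \sup_{x(0)\in\mc X}\|x(t)-\hat x(t)\|.$$
The \emph{floor} $\mc E(h)$ is the infimum of the ultimate error over all lifted observers of all orders $N$.
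\end{definition}

Letting $\hat z(0)$ range over a bounded set does not change the ultimate error. In gEDMD, $A$ minimizes $\sum_i\|\mc L\phi(x^{(i)})-A\phi(x^{(i)})\|^2$ over a sample in $\mc X$. Our lower bounds hold for every $A$, and hence for every way of identifying it.

\subsection{The Floor as a Distance}
Let $\mc V_h$ be the closed span in $C(\mc A)$ of the delayed outputs $\mc K^{-t}h_i$, where $t\ge0$ and $1\le i\le m$.

\begin{theorem}[Floor and its attainment]\label{th:distance}
We have
\begin{equation}\label{eq:distance}
\mc E(h)=\inf_{g\in\mc V_h^n}\ \max_{x\in\mc A}\|x-g(x)\|.
\end{equation}
Moreover, if $h\not\equiv0$ on $\mc X$ and $\epsilon>0$, there is a dictionary, linearly independent on $\mc X$, with the following property. For every noise-free sample with invertible Gram matrix, the gEDMD matrix $A$ admits $L$ and $D$ with ultimate error at most $\mc E(h)+\epsilon$.
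\end{theorem}
\begin{proof}
For a lifted observer, put $F=A-LC$ and $g=\int_0^\infty De^{Ft}L\,\mc K^{-t}h\dd t$. The components of $g$ lie in $\mc V_h$. By variation of constants, $\hat x(t)-g(x(t))\to0$ uniformly in $x(0)$. The compact sets $\mc S^t(\mc X)$ decrease to $\mc A$, so the ultimate error equals $\max_{\mc A}\|x-g(x)\|$. This proves ``$\ge$'' in \eqref{eq:distance}, and equality if $h\equiv0$ on $\mc X$.

For the rest we use the Kazantzis--Kravaris/Luenberger functions \cite{kk, ap}. Take $\lambda_0>0$ larger than the growth bound of $\{\mc K^{-t}\}_{t\ge0}$, and set
$$T_{i,l}=\int_0^\infty e^{-(\lambda_0+l)t}\mc K^{-t}h_i\dd t,\qquad l=0,1,\dots.$$
Then $T_{i,l}\in\mc H_1$ and $\mc LT_{i,l}=-(\lambda_0+l)T_{i,l}+h_i$. If a measure $\nu$ on $\mc A$ annihilates every $T_{i,l}$, then the substitution $u=e^{-t}$ and the Weierstrass theorem give $\nu(\mc K^{-t}h_i)=0$ for all $t\ge0$. So the $T_{i,l}$ span a dense subspace of $\mc V_h$.

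Choose a finite vector $T$ of these functions, independent on $\mc X$, and a matrix $D_0$ such that $D_0T$ is $\epsilon$-optimal on the right of \eqref{eq:distance}. We have $\mc LT=F_0T+Gh$ with $F_0$ diagonal and Hurwitz. Append a selection $\Pi h$ of the outputs so that $\phi=(T,\Pi h)$ is a basis of the span of $T$ and $h$ on $\mc X$. The equation for $\mc LT$ is exact in this dictionary, so least squares returns $[F_0\ \ 0]+GC$ as the first block row of $A$. Therefore
$$L=\begin{bmatrix}G\\ \lambda\Pi\end{bmatrix}\quad\text{gives}\quad A-LC=\begin{bmatrix}F_0&0\\A_{21}&A_{22}-\lambda I\end{bmatrix},$$
which is Hurwitz for large $\lambda$. With $D=[D_0\ \ 0]$ we obtain $g=D_0T$.
\end{proof}

Call $h$ \emph{flow-analytic} if $t\mapsto\mc K^th|_{\mc A}$ is real analytic with values in $C(\mc A,\mR^m)$. This holds when $f$ and $h$ are polynomial near $\mc X$, because solutions starting in $\mc A$ then exist on a common disc of complex times.

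\begin{corollary}\label{cor:dual}
$\mc E(h)=0$ if and only if every finite signed measure on $\mc A$ that annihilates $\mc V_h$ annihilates $x_1,\dots,x_n$. If $h$ is flow-analytic, then $\mc V_h$ contains $\mc K^th_i$ for all real $t$.
\end{corollary}
\begin{proof}
Both claims follow from the Hahn--Banach theorem. For the second, the analytic function $\nu(\mc K^th_i)$ vanishes on $\mR$ if it vanishes for $t\le0$.
\end{proof}

\section{Connecting Orbits and the Number of Sensors}\label{sec:count}
\subsection{A Rank Obstruction}
\begin{definition}
A \emph{critical element} is an equilibrium or a cycle in $\mc X$. A \emph{connecting orbit} is any other orbit in $\mc A$ whose $\alpha$- and $\omega$-limit sets are hyperbolic critical elements. The number of connecting orbits is denoted by $q\in\{0,1,\dots,\infty\}$.
\end{definition}

Let the solution $\xi(t)$ parametrize a connecting orbit. By the stable manifold theorem with asymptotic phase \cite{hartman}, $\xi$ approaches a periodic or constant solution exponentially at each end. Let $T^-$ and $T^+$ be the two periods, where an equilibrium is assigned the period $1$. With the delay $(\tau_Tu)(t)=u(t-T)$, define
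$$\Delta_\xi g=(1-\tau_{T^-})(1-\tau_{T^+})(g\circ\xi).$$
Then $\|\Delta_\xi g\|_\infty\le4\|g\|_{C(\mc A)}$. If $g$ is $C^1$, then $\Delta_\xi g(t)=O(e^{-\beta|t|})$ with $\beta>0$ depending only on $\xi$. Hence
$$\Lambda_\xi g(s)=\int_{\mR}e^{-st}\Delta_\xi g(t)\dd t$$
is holomorphic in the strip $|\re s|<\beta$.

For connecting orbits $\xi_1,\dots,\xi_J$, abbreviate these operators as $\Delta_j$ and $\Lambda_j$, and form the matrices
$$Y(s)=[\Lambda_jh_i(s)]_{i,j},\qquad Z(s)=[\Lambda_jx_k(s)]_{k,j},$$
with one column per orbit. We write $\rk$ for the rank over the field of meromorphic functions on a common strip. It equals the pointwise rank outside a discrete set.

\begin{theorem}[Rank obstruction]\label{th:rank}
If some finite family of connecting orbits satisfies
\begin{equation}\label{eq:rank}
\rk\begin{bmatrix}Y\\Z\end{bmatrix}>\rk Y,
\end{equation}
then $\mc E(h)>0$. In particular, if $m<\rk Z$, then $\mc E(h)>0$ for every $h\in\mc H_m$.
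\end{theorem}
\begin{proof}
Let $\varrho=\rk Y$. There are $\varrho$ rows of $Y$ and a row of $Z$, say the $k$th, that have a nonzero minor of order $\varrho+1$. Keep only the orbits in this minor, and expand it along the row from $Z$. Each cofactor is a signed sum of products of entries of $Y$. It is therefore the transform of a finite real measure $\nu_j$ on $\mR$, namely a signed sum of convolutions of integrable functions, or the Dirac mass if $\varrho=0$.

The map $\Phi g=\sum_j\nu_j*\Delta_jg$ is bounded from $C(\mc A)$ to $L^\infty(\mR)$, and $\Phi\mc K^{-t}=\tau_t\Phi$. The transform of $\Phi h_i$ is a determinant of order $\varrho+1$ whose rows all come from $Y$, so $\Phi h_i=0$. Thus $\Phi$ vanishes on $\mc V_h$. The transform of $\Phi x_k$ is the chosen minor, so $\Phi x_k\ne0$. Now \eqref{eq:distance} gives $\mc E(h)\ge\|\Phi x_k\|_\infty/\|\Phi\|>0$.
\end{proof}

\subsection{Generic Outputs}
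\begin{lemma}\label{lem:bump}
Let $\xi_1,\dots,\xi_J$ be distinct connecting orbits. For every real $\omega$ outside a discrete set, no column of $Z(\ii\omega)$ vanishes, and there are $b_1,\dots,b_J\in\mc H_1$ such that $[\Lambda_jb_i(\ii\omega)]_{i,j}$ is diagonal and invertible.
\end{lemma}
\begin{proof}
Suppose that column $j$ of $Z$ vanishes identically. Then $(1-\tau_{T_j^-})\xi_j$ is $T_j^+$-periodic. It tends to $0$ at $-\infty$, so it is zero. This makes $\xi_j$ periodic, a contradiction.

Now let $e^{\ii\omega T_j^\pm}\ne1$ for all $j$. The closure of a connecting orbit adds only critical elements to it. So $\xi_j(0)$ has a neighborhood that avoids the origin, the other $J-1$ orbits, and all $\xi_j(t)$ with $|\omega t|\ge1$. Let $b_j\ge0$ be a bump function in this neighborhood with $b_j(\xi_j(0))>0$. The off-diagonal entries vanish, and
$$\Lambda_jb_j(\ii\omega)=\prod_{\pm}\bigl(1-e^{-\ii\omega T_j^\pm}\bigr)\int e^{-\ii\omega t}b_j(\xi_j(t))\dd t.$$
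The last integral has positive real part.
\end{proof}

\begin{theorem}[One sensor per connecting orbit]\label{th:count}
Let Assumption~\ref{as:standing} hold.

(a) If $m<q$, then $\mc E(h)>0$ on an open dense subset of $\mc H_m$.

(b) Suppose that $\mc A$ consists of finitely many hyperbolic critical elements and $q<\infty$ connecting orbits. If $m\ge q$, then $\mc E(h)=0$ on a dense $G_\delta$ subset of $\mc H_m$.
\end{theorem}
\begin{proof}
We use the fact that a nonzero continuous polynomial on $\mc H_m$ is nonzero on an open dense set, as one sees by restricting it to lines.

(a) Take $m+1$ connecting orbits, $\omega$ as in Lemma~\ref{lem:bump}, and $k$ with $\Lambda_{m+1}x_k(\ii\omega)\ne0$. The determinant formed by $Y(\ii\omega)$ and row $k$ of $Z(\ii\omega)$ is a continuous polynomial in $h$. It is nonzero at $h=(b_1,\dots,b_m)$, where the matrix is triangular. Wherever it is nonzero, \eqref{eq:rank} holds.

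(b) By \eqref{eq:distance}, $\mc E$ is the infimum of the continuous functions $h\mapsto\max_{\mc A}\|x-\sum_lM_l\mc K^{-t_l}h\|$ over finite lists of matrices $M_l$ and delays $t_l\ge0$. Its zero set is therefore a $G_\delta$, and it remains to prove density. The argument is a vector-valued variant of Wiener's use of Fourier transforms to describe spans of translates \cite{wiener}.

\emph{Step 1: a dense set of outputs.} Since $\mc A$ is connected, so is the graph whose vertices are the critical elements and whose edges are the connecting orbits. Hence there are at most $q\le m$ critical elements other than the origin. Parametrize them by solutions $p_l(t)$. Put $\Omega_l=(2\pi/T_l)\mathbb Z$ for a cycle of least period $T_l$, and $\Omega_l=\{0\}$ for an equilibrium. For $\omega\in\Omega_l$, let $\langle h\rangle_{l,\omega}\in\mC^m$ be the Fourier coefficient of $h\circ p_l$. With $Y$ formed from all $q$ orbits, consider the conditions:
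\begin{itemize}
\item[(G1)] $\rk Y=q$;
\item[(G2)] for each $\omega\in\bigcup_l\Omega_l$, the vectors $\langle h\rangle_{l,\omega}$, over those $l$ with $\omega\in\Omega_l$, are linearly independent.
\end{itemize}
Each of these countably many requirements is implied by the nonvanishing of a nonzero continuous polynomial in $h$. For (G1) this follows from Lemma~\ref{lem:bump}. For (G2), take $h_l$ to be a narrow bump at $p_l(0)$. By Baire's theorem, (G1) and (G2) hold on a dense set.

For $h$ in this set, apply the standard Gaussian smoothing
$$h_\epsilon=(4\pi\epsilon)^{-1/2}\int_{\mR}e^{-t^2/(4\epsilon)}\mc K^th\dd t.$$
The output $h_\epsilon$ is flow-analytic, and $h_\epsilon\to h$ in $\mc H_m$ as $\epsilon\downarrow0$. Smoothing multiplies $Y(\ii\omega)$ and $\langle h\rangle_{l,\omega}$ by $e^{-\epsilon\omega^2}$, so it preserves (G1) and (G2). It thus suffices to show $\mc E(h)=0$ for flow-analytic $h$ satisfying both.

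\emph{Step 2: annihilating measures.} Let $\nu$ annihilate $\mc V_h$. Pull back its restrictions to the orbits to finite measures $\nu_j$ on $\mR$ and $\mu_l$ on $[0,T_l)$, with a point mass at $0$ for an equilibrium. By Corollary~\ref{cor:dual} and $h(0)=0$, for all real $t$,
\begin{multline}\label{eq:annihilate}
\sum_j\int h(\xi_j(t+u))\dd\nu_j(u)\\+\sum_l\int h(p_l(t+u))\dd\mu_l(u)=0.
\end{multline}
Apply $\prod_T(1-\tau_T)^2$, where $T$ runs over the periods of all critical elements. This removes the second sum and makes each term of the first integrable. The Fourier transform then gives
$$\sum_jc_j(\omega)\Bigl(\int e^{\ii\omega u}\dd\nu_j(u)\Bigr)\Lambda_jh(\ii\omega)=0,$$
where each $c_j$ is a product of factors $1-e^{-\ii\omega T}$. By (G1), the transform of every $\nu_j$ vanishes outside a discrete set. It is continuous, so $\nu_j=0$.

Only the second sum remains in \eqref{eq:annihilate}. Its mean against $e^{-\ii\omega t}$ is
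$$\sum_{l:\,\omega\in\Omega_l}\langle h\rangle_{l,\omega}\int e^{\ii\omega u}\dd\mu_l(u)=0.$$
By (G2), all Fourier coefficients of every $\mu_l$ vanish. So $\nu$ is supported at the origin and annihilates $x_1,\dots,x_n$. Corollary~\ref{cor:dual} completes the proof.
\end{proof}

For flows of Morse--Smale type, the count can be read from the linearizations.
\begin{corollary}\label{cor:ms}
Suppose that $\mc A$ lies in the interior of $\mc X$, that it has finitely many critical elements, all hyperbolic, and that all its other orbits are connecting. If every cycle is stable and no equilibrium has more than one unstable direction, then a generic $h\in\mc H_m$ has floor zero if and only if $m$ is at least twice the number of unstable equilibria. Otherwise the generic floor is positive for every $m$.
\end{corollary}
\begin{proof}
The unstable manifolds lie in $\mc A$, since their backward orbits enter $\mc X$ and $\mc X$ is forward invariant. An equilibrium with one unstable direction emits two orbits. An unstable cycle, or an equilibrium with more unstable directions, emits infinitely many.
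\end{proof}

\begin{remark}
A specially designed output can beat the generic count; for instance, $h(x)=x$ has floor zero. This advantage depends on the coordinates. Theorems~\ref{th:distance} and~\ref{th:rank} hold with the same proofs when the estimated quantity is $\Psi(x)$, $\Psi\in\mc H_n$. By Lemma~\ref{lem:bump}, for an open dense set of $\Psi$ some family of orbits has $\rk Z=\min\{n,q\}$. In such coordinates, \emph{no} output with fewer than $\min\{n,q\}$ components has floor zero.
\end{remark}

\begin{remark}
The supremum over initial states in the ultimate error is essential. A trajectory that starts close to an unstable critical element can traverse a connecting orbit arbitrarily late. A positive floor means that no waiting time makes the error small for all initial states. It does not prevent a small limiting error along each fixed trajectory.
\end{remark}

\subsection{Consequence for Robust Synthesis}
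For systems without asymptotic stability, the synthesis in \cite{ye} combines two inequalities. The remainder $r=\mc L\phi-A\phi$ satisfies $\|r\|\le c_r\|\phi\|$, and a matrix $P\succeq0$ satisfies
\begin{equation}\label{eq:dissipation}
2\eta^\top P\bigl((A-LC)\eta+\rho\bigr)\le-\|\eta\|^2+\gamma\|\rho\|^2
\end{equation}
for all $\eta,\rho\in\mR^N$. The certified gain from the lifted state to its error is then $\gamma^{1/2}c_r$.

Let $\xi$ be a nonzero complete solution in $\mc X$ with $\xi(t)=O(e^{\beta t})$ as $t\to-\infty$. For $C^1$ maps $g$ with $g(0)=0$, put
$$\tilde g_\xi(s)=\int_{\mR}e^{-st}g(\xi(t))\dd t,\qquad0<\re s<\beta.$$
Integration by parts shows that the transform of $\mc Lg$ is $s\tilde g_\xi(s)$. If $\xi$ is a connecting orbit, then for small $\re s>0$,
\begin{equation}\label{eq:two}
\Lambda_\xi g(s)=(1-e^{-sT^-})(1-e^{-sT^+})\,\tilde g_\xi(s),
\end{equation}
so either transform may be used in \eqref{eq:rank}. The next bound is a quantitative Hautus test.

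\begin{theorem}[Floor of the certificate]\label{th:certificate}
Let $\xi_1,\dots,\xi_J$ be such solutions, and suppose that $\sum_ja_j\tilde h_{\xi_j}(s)=0$ for some $a\in\mC^J\setminus\{0\}$ and $0<\re s<\beta$. Let $\phi$ contain $x_1,\dots,x_n$, with $h=C\phi$, $\|\phi(x)\|\le M\|x\|$, and $\|r\|\le c_r\|\phi\|$ on these orbits. Then \eqref{eq:dissipation} implies
\begin{equation}\label{eq:certificate}
\gamma^{1/2}c_r\ge\frac{\bigl\|\sum_ja_j\int e^{-st}\xi_j(t)\dd t\bigr\|}{M\sum_j|a_j|\int e^{-t\re s}\|\xi_j(t)\|\dd t}.
\end{equation}
\end{theorem}
\begin{proof}
Put $\eta=\sum_ja_j\tilde\phi_{\xi_j}(s)$ and $\rho=\sum_ja_j\tilde r_{\xi_j}(s)$. Then $C\eta=0$ and $s\eta=A\eta+\rho=(A-LC)\eta+\rho$. Adding \eqref{eq:dissipation} for the real and imaginary parts gives
$$0\le2(\re s)\,\eta^*P\eta\le-\|\eta\|^2+\gamma\|\rho\|^2.$$
Finally, $\|\eta\|$ is at least the numerator in \eqref{eq:certificate}, and $\|\rho\|$ is at most $c_r$ times the denominator.
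\end{proof}

The numerator is nonzero for some $s$ and $a$ whenever \eqref{eq:rank} holds for orbits leaving the origin. By the proof of Theorem~\ref{th:count}(a), this is generic if more than $m$ connecting orbits leave the origin. If the orbits lie in $[-R,R]^n$ with $R<1$, every dictionary of distinct monomials admits $M=(1-R^2)^{-n/2}$. The bound is then independent of the degree.

\begin{remark}
The feature map $\mathring\kappa_x$ of the linear--radial kernel in \cite{ye, tang} has norm proportional to $\|x\|$. Hence $\sum_ja_j\int e^{-st}\mathring\kappa_{\xi_j(t)}\dd t$ converges in the complexified kernel space, and the adjoint Koopman semigroup multiplies it by $e^{st}$. For $h$ in that space, this element has zero output, and its read-out is the vector in the numerator of \eqref{eq:certificate}. Koopman approximate observability \cite{tang} requires zero output to imply zero read-out, so it fails whenever that vector is nonzero.
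\end{remark}

\section{Polynomial Outputs of the van der Pol Oscillator}\label{sec:vdp}
Consider
\begin{equation}\label{eq:vdp}
\dot x_1=x_2,\qquad\dot x_2=\mu(1-bx_1^2)x_2-x_1,
\end{equation}
with $\mu,b>0$. The experiment in \cite{ye} has $\mu=0.5$ and $b=9$. Classically, the origin is a hyperbolic source, and a unique hyperbolic cycle attracts all other orbits \cite{zhang}. Let $\mc X$ satisfy Assumption~\ref{as:standing} and contain the cycle and its interior. Then $q=\infty$, so a generic output has a positive floor for every $m$. We now find the polynomial exceptions. The Li\'enard variable is
$$w=x_2-\mu x_1+\tfrac13\mu bx_1^3,\qquad\mc Lw=-x_1.$$

\begin{theorem}[Classification]\label{th:vdp}
Let $h_1,\dots,h_m$ be real polynomials vanishing at the origin. For \eqref{eq:vdp} on such a set $\mc X$, we have $\mc E(h)=0$ if and only if both of the following hold.
\begin{itemize}
\item[(i)] There are real univariate polynomials $p_0\ne0$ and $p_1,\dots,p_m$ with $p_0(\mc L)x_1=\sum_ip_i(\mc L)h_i$.
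\item[(ii)] On the cycle, every harmonic present in $x_1$ is present in some $h_i$.
\end{itemize}
If (i) fails, then \eqref{eq:rank} holds for orbits leaving the origin. For $m=1$, (i) holds if and only if $h=p(\mc L)w$ for a polynomial $p\ne0$.
\end{theorem}

Thus a dictionary can give arbitrary accuracy only when an exact linear relation between state and outputs already exists. The main task is to prove that (i) is necessary. Theorem~\ref{th:rank} gives a relation between the transforms with meromorphic coefficients, and we must replace it by one with polynomial coefficients.

\subsection{Asymptotics from Singularities in Complex Time}
Scaling $x$ changes only $b$, so we may assume $\mu b=3/2$. In the polynomial coordinates $v=x_1$ and $w$,
\begin{equation}\label{eq:lienard}
\dot v=w+\mu v-\tfrac12v^3,\qquad\dot w=-v.
\end{equation}
Let $\mc P$ be the space of real polynomials in $(v,w)$ that vanish at the origin. To a nonzero $g\in\mc P$ we assign an \emph{order} and a nonzero \emph{leading polynomial} $g^\sharp$. If $g$ has degree $k\ge1$ in $v$, then $\ord g=k$ and $g^\sharp(w)$ is the coefficient of $v^k$. If $g$ depends on $w$ alone, then $\ord g=-1$ and $g^\sharp=-2g'$. In both cases, \eqref{eq:lienard} gives
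\begin{equation}\label{eq:order}
\ord\mc Lg=\ord g+2,\qquad(\mc Lg)^\sharp=-\tfrac12(\ord g)\,g^\sharp.
\end{equation}

Complex-time singularities are known to control high-frequency behavior \cite{frisch}. Their algebraic nature for Li\'enard equations, along paths of finite length, is due to Smith \cite{smith}; see also \cite{filipuk} for the method of regularizing variables used in Step~3 below. We prove what is needed directly.

\begin{lemma}\label{lem:asymptotic}
There are an open sector $\mc D$ with vertex $0$ in the right half-plane, a ray $s=Re^{-\ii\alpha}$ in $\mc D$, nonzero constants $\kappa_k$ ($k=-1,1,2,\dots$), and infinite sets $\mc C_1,\mc C_{-1}\subset\mC$ with the following property. For each $\sigma=\pm1$ and $c\in\mc C_\sigma$, there are a connecting orbit $\xi$ leaving the origin and a point $t_0\in\mC$ such that, for every nonzero $g\in\mc P$ of order $k$, the function $\tilde g_\xi$ continues holomorphically from small $s$ to $\mc D$, and
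\begin{equation}\label{eq:asymptotic}
\tilde g_\xi(s)=\kappa_ke^{-st_0}R^{k/2-1}\bigl(\sigma^kg^\sharp(c)+o(1)\bigr)
\end{equation}
as $R\to\infty$ along the ray.
\end{lemma}
\begin{proof}
\emph{Step 1: continuation of the transform.} Both eigenvalues at the origin have positive real parts. A quadratic Lyapunov function therefore gives $\theta\in(0,\pi/2)$ and a neighborhood of $0$ in $\mC^2$ in which solutions of the fields $-e^{\ii\varphi}f$, $|\varphi|\le\theta$, decay at a uniform exponential rate. For small $a>0$, let $\xi_a=(v,w)$ be the solution with $\xi_a(0)=(0,a)$. It is a connecting orbit.

Let $U$ be the set of $t\in\mC$ such that $\xi_a$ continues analytically along the segment $[0,t]$. This set is open, star-shaped, and symmetric under conjugation, and $\xi_a$ is holomorphic on it. It contains $\mR$ and the sector $|\arg(-t)|\le\theta$, where $\xi_a$ decays exponentially. Put
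\begin{align*}
\Sigma&=\{t:0\le\arg t\le\pi-\theta\}\cup\{0\},\\
\mc D&=\{s:-\pi/2<\arg s<-\pi/2+\theta\}.
\end{align*}
The integral $\int_{\partial\Sigma}e^{-st}g(\xi_a(t))\dd t$ is holomorphic on $\mc D$, because $\xi_a$ is bounded on $\partial\Sigma$. For small $s\in\mc D$, rotating the negative half-axis shows that it equals $\tilde g_{\xi_a}(s)$.

Fix $\alpha\in(\pi/2-\theta,\pi/2)$ and set $\ell(t)=\re(e^{-\ii\alpha}t)$. On $\Sigma$, $\ell(t)$ is comparable to $|t|$, and $|e^{-st}|=e^{-R\ell(t)}$ for $s=Re^{-\ii\alpha}$.

\emph{Step 2: a first singularity exists, and $w$ is bounded up to it.} Suppose that $|v(t)|=M>0$ and $|w(t)|+\mu M\le M^3/4$. Then $|\dot v(t)|\ge M^3/4$. If the closed disc of radius $8/M^2$ about $t$ lies in $U$, Cauchy's estimate shows that
\begin{equation}\label{eq:doubling}
\max_{|t'-t|\le8/M^2}|v(t')|\ge2M.
\end{equation}

If $\Sigma\subset U$, then $U=\mC$. In that case $M(R)=\max_{|t|\le R}|v(t)|$ grows at least linearly, and $|w|\le a+RM(R)$ for $|t|\le R$. So \eqref{eq:doubling} gives $M(R+8/M(R)^2)\ge2M(R)$ for all large $R$. Under iteration the increments of $R$ are summable while $M$ is unbounded, which is impossible. Therefore
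$$\lambda^*=\min\{\ell(t):t\in\Sigma\setminus U\}$$
exists and is positive. Let $\Sigma^*=\{t\in\Sigma:\ell(t)<\lambda^*\}\subset U$.

For $0\le\lambda<\lambda^*$, now let $M(\lambda)$ be the maximum of $|v|$ on $\Sigma\cap\{\ell\le\lambda\}$. On that triangle, $|w|\le a+O(M(\lambda))$. Also, $v$ is bounded on a fixed neighborhood of the compact set $\partial\Sigma\cap\{\ell\le\lambda^*+1\}$. Hence, once $M=M(\lambda)$ exceeds some constant $M_0$, the hypothesis on $w$ above holds at a maximum point, and the disc about that point lies in $\Sigma$. It follows that $M(\lambda+8/M^2)\ge2M$, provided that $\lambda+8/M^2<\lambda^*$. Under iteration the increments sum to at most $32/(3M^2)$. Since $v$ is bounded on compact subsets of $\Sigma^*$, we conclude that
$$M(\lambda)^2\le\max\{M_0^2,\ 11/(\lambda^*-\lambda)\}.$$
Thus $|v(t)|=O((\lambda^*-\ell(t))^{-1/2})$ on $\Sigma^*$. Integrating $\dot w=-v$ along segments from $0$ shows that $w$ is bounded on $\Sigma^*$.

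\emph{Step 3: the form of the singularity.} Let $t_0\in\Sigma\setminus U$ satisfy $\ell(t_0)=\lambda^*$. It is an interior point of $\Sigma$. If $v$ were bounded along a sequence in $\Sigma^*$ tending to $t_0$, the local existence theorem would put $t_0$ in $U$. So $u=1/v\to0$ as $t\to t_0$ in $\Sigma^*$. With $u$ as the independent variable, \eqref{eq:lienard} becomes
\begin{equation}\label{eq:regular}
\frac{\mathrm dt}{\mathrm du}=\frac{2u}{Q},\quad\frac{\mathrm dw}{\mathrm du}=-\frac2Q,\quad Q=1-2\mu u^2-2wu^3.
\end{equation}
Take the data of $\xi_a$ at a point $t'\in\Sigma^*$ close to $t_0$. As $w$ is bounded, the corresponding solution $(T(u),W(u))$ of \eqref{eq:regular} is holomorphic on a disc about $u=0$ whose radius does not depend on $t'$. By the identity theorem, $T(u(t))=t$ and $W(u(t))=w(t)$ on a half-disc at $t_0$. Hence $T(0)=t_0$ and $t-t_0=u^2+O(u^4)$.

Put $c=W(0)$ and $\tau=t-t_0$, and fix a branch of $\tau^{1/2}$ on the half-plane $\ell(\tau)<0$. Inversion gives convergent series in $\tau^{1/2}$:
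\begin{equation}\label{eq:puiseux}
\begin{aligned}
v&=\sigma\tau^{-1/2}(1+O(\tau)),\\
w&=c-2\sigma\tau^{1/2}+O(\tau^{3/2}),
\end{aligned}
\end{equation}
with $\sigma=\pm1$. Consequently, near $t_0$ the complement of $U$ is just the ray $\{\lambda t_0:\lambda\ge1\}$.

\emph{Step 4: selection of the orbits.} By Step~3, $\ell$ has finitely many minimizers on $\Sigma\setminus U$. After a small change of $\alpha$, the new minimizers lie near the old ones, hence on their rays, and hence at the tips of these rays. The new function $\ell$ takes distinct values at the tips. So each $a$ admits a rational $\alpha$ with a unique minimizer. Uncountably many $a$ then share the same $\alpha$ and the same sign $\sigma$, and we fix these.

By \eqref{eq:regular}, $c$ determines the curve $u\mapsto(1/u,W(u))$, and with it the leaf through $(0,a)$ of the holomorphic foliation defined by \eqref{eq:lienard} on $\mC^2\setminus\{0\}$. A leaf is a connected Riemann surface on which $v$ is holomorphic and nonconstant, so it contains only countably many points with $v=0$. The selected values of $a$ therefore give an infinite set $\mc C_\sigma$ of values of $c$. The solution $-\xi_a$ has the same $t_0$ and the data $(-\sigma,-c)$, so we take $\mc C_{-\sigma}=-\mc C_\sigma$.

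\emph{Step 5: asymptotics.} For small $\epsilon>0$, deform $\partial\Sigma$ into a loop around the initial part of the ray from $t_0$, together with arcs on which $\ell\ge\lambda^*+\epsilon$. The arcs contribute $O(e^{-R(\lambda^*+\epsilon)})$. By \eqref{eq:puiseux},
$$g(\xi(t))=\sigma^kg^\sharp(c)\,\tau^{-k/2}+O(|\tau|^{-(k-1)/2})$$
on the loop, apart from an additive constant when $k=-1$. That constant contributes only another exponentially small term. By Hankel's formula, the integral of $e^{-s\tau}\tau^{-k/2}$ over the infinite loop is $\kappa_kR^{k/2-1}$, with $|\kappa_k|=2\pi/|\Gamma(k/2)|\ne0$. The constant $\kappa_k$ does not depend on the direction of the ray within $\{\ell>0\}$. Letting the loop circle $t_0$ at radius $1/R$ bounds the contribution of the remainder by $O(|e^{-st_0}|R^{(k-1)/2-1})$. This proves \eqref{eq:asymptotic}.
\end{proof}

\subsection{Proof of the Classification}
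Call $g_1,\dots,g_J\in\mc P$ \emph{$\mc L$-independent} if $\sum_ip_i(\mc L)g_i=0$, with real polynomials $p_i$, forces all $p_i=0$.

\begin{lemma}\label{lem:independent}
If $g_1,\dots,g_J\in\mc P$ are $\mc L$-independent, then there are connecting orbits $\xi_1,\dots,\xi_J$ leaving the origin with $\det[(\tilde g_i)_{\xi_j}(s)]\not\equiv0$.
\end{lemma}
\begin{proof}
We first reduce the family, as in the row reduction of polynomial matrices. An operation $g_i\mapsto g_i+p(\mc L)g_l$ with $l\ne i$ preserves $\mc L$-independence and all the determinants in question. Among the families reachable by such operations, choose one that minimizes $\sum_ik_i$, where $k_i=\ord g_i\ge-1$.

We claim that the functions $\chi_i(\sigma,c)=\sigma^{k_i}g_i^\sharp(c)$ are linearly independent over $\mC$ on $\{(\sigma,c):\sigma=\pm1,\ c\in\mc C_\sigma\}$. Since both sets $\mc C_\sigma$ are infinite, a relation would hold for both signs and all $c$. Adding and subtracting the two identities, and taking real or imaginary parts, we get a nontrivial real relation $\sum_la_lg_l^\sharp=0$ in which all the orders have the same parity. Let $k_i$ be the largest order with $a_i\ne0$. By \eqref{eq:order}, suitable multiples of the polynomials $\mc L^{(k_i-k_l)/2}g_l$, for $l\ne i$ with $a_l\ne0$, cancel the leading polynomial of $g_i$. The result is either zero, contradicting independence, or of smaller order, contradicting minimality. This proves the claim.

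There are thus $J$ points with $\det[\chi_i(\sigma_j,c_j)]\ne0$. Take the corresponding orbits $\xi_j$ and singular points $t_j$ from Lemma~\ref{lem:asymptotic}. Along the ray, the continued determinant equals
$$\prod_je^{-st_j}\prod_i\kappa_{k_i}R^{k_i/2-1}\,\bigl(\det[\chi_i(\sigma_j,c_j)]+o(1)\bigr).$$
This is nonzero for large $R$, so the determinant cannot vanish for all small $s\in\mc D$.
\end{proof}

We can now prove Theorem~\ref{th:vdp}.

\begin{proof}
\emph{Necessity.} Suppose that (i) fails, and let $h_1,\dots,h_\varrho$ be a maximal $\mc L$-independent subfamily of the outputs. Then $\rk Y\le\varrho$ for every family of orbits. The family $h_1,\dots,h_\varrho,x_1$ is $\mc L$-independent, so Lemma~\ref{lem:independent} and \eqref{eq:two} give \eqref{eq:rank}. Hence $\mc E(h)>0$.

Let $\langle g\rangle_\omega$ be the Fourier coefficient of $g$ along the cycle, taken as zero if $\omega$ is not a harmonic frequency. If (ii) fails at $\omega$, this bounded functional annihilates $\mc V_h$ but not $x_1$. Again $\mc E(h)>0$.

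\emph{Sufficiency.} Assume (i) and (ii), and let $\nu$ annihilate $\mc V_h$. By Corollary~\ref{cor:dual}, $\nu(\mc K^th)=0$ for all real $t$. By (i), the function $\psi(t)=\nu(\mc K^tx_1)$ solves $p_0(\mathrm d/\mathrm dt)\psi=0$. It is bounded on $\mR$, so it is a trigonometric polynomial. Let $\vartheta(x)$ be the asymptotic phase of $x\ne0$, measured in time. For $g\in\mc P$, dominated convergence gives
$$\lim_{T\to\infty}\frac1T\int_0^Te^{-\ii\omega t}\nu(\mc K^tg)\dd t=\langle g\rangle_\omega\int_{\mc A\setminus\{0\}}e^{\ii\omega\vartheta}\dd\nu.$$
This vanishes for every $g=h_i$, and hence, by (ii), for $g=x_1$. So $\psi=0$. Thus $\nu(x_1)=\psi(0)=0$ and $\nu(x_2)=\psi'(0)=0$, which gives $\mc E(h)=0$.

\emph{One output.} If $h=p(\mc L)w$, then $p(\mc L)x_1=-\mc Lh$, so (i) holds. Conversely, (i) and \eqref{eq:order} show that $p_1(\mc L)h$ is a nonzero element of $\mR[\mc L]w$. Every such element has odd order and a constant leading polynomial. By \eqref{eq:order}, so does $h$. Subtracting a multiple of some $\mc L^jw$ leaves either zero or a polynomial of smaller order, which $p_1(\mc L)$ again maps to a nonzero element of $\mR[\mc L]w$. Induction gives $h\in\mR[\mc L]w$.
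\end{proof}

\begin{remark}
For $j\ge3$, $\mc L^jw$ has total degree $2j-3$ in $x$. Among scalar outputs of degree at most three, (i) therefore holds exactly for the nonzero combinations of $x_1$, $x_2$, $x_1^3$, and $x_1^2x_2$. Every nonzero linear output also satisfies (ii), because $x_1=-\dot w$ has zero mean on the cycle, and so has floor zero. In contrast, $y=x_1+\epsilon x_1^2$ has a positive floor for all $\epsilon\ne0$, although for small $\epsilon$ it determines $x_1$ instantaneously on $\mc X$.
\end{remark}

\section{Further Examples}\label{sec:examples}
\subsection{Systems with Finitely Many Connecting Orbits}
If the origin is asymptotically stable and attracts $\mc X$, then $\mc A=\{0\}$ and every output has floor zero.

For the Duffing oscillator $\ddot x_1+\delta\dot x_1=x_1-x_1^3$ with $\delta>0$, let $\mc X$ be a sublevel set of the energy above the level of the saddle. There are two connecting orbits. By Corollary~\ref{cor:ms}, one generic output leaves a positive floor, and two generic outputs remove it.

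The count is also two when $\mc A$ is a circle formed by a hyperbolic sink at the origin, one hyperbolic saddle, and two connecting orbits. Here there is only one nonzero equilibrium, so the second sensor is not explained by counting steady states.

\subsection{The Hopf Normal Form}
With $\zeta=x_1+\ii x_2$, consider
\begin{equation}\label{eq:hopf}
\dot\zeta=(1+\ii\Omega)\zeta-|\zeta|^2\zeta,\qquad\Omega>0,
\end{equation}
on the closed unit disc. The parameter $\Omega$ is the ratio of the frequency to the growth rate, and it is large near the bifurcation. This example shows that a positive floor can be too small to notice in simulations.

\begin{theorem}\label{th:hopf}
For \eqref{eq:hopf}, every $h\in\mc H_1$ has a positive floor. For $h=x_1$, there are constants $c_1,c_2>0$ such that, for all $\Omega\ge3$,
$$c_1\,\Omega^{-1/2}e^{-\pi\Omega/2}\le\mc E(h)\le c_2\,\Omega^{-1/2}e^{-\pi\Omega/2}.$$
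\end{theorem}
\begin{proof}
The connecting orbits are $e^{\ii\varphi}\zeta_0(t)$, where $\zeta_0(t)=e^{\ii\Omega t}(1+e^{-2t})^{-1/2}$. The transforms of $\zeta_0$ and $\bar\zeta_0$ are $G(s-\ii\Omega)$ and $G(s+\ii\Omega)$, with
$$G(s)=\frac{\Gamma(s/2)\,\Gamma((1-s)/2)}{2\sqrt\pi}.$$
For $\varphi=0$ and $\varphi=\pi/2$, the matrix of transforms of $(\zeta,\bar\zeta)$ has determinant $-2\ii G(s-\ii\Omega)G(s+\ii\Omega)\ne0$. So $\rk Z=2$, and Theorem~\ref{th:rank} gives the first claim.

For $h=x_1$, the floor is the distance from $x_2$ to $\mc V_h$. If $\nu$ is a finite real measure on $\mR$, then along a connecting orbit $\nu*x_1-x_2=\re(e^{\ii\varphi}\varepsilon_\nu)$, where $\varepsilon_\nu=\nu*\zeta_0+\ii\zeta_0$. These orbits are dense in $\mc A$, so Corollary~\ref{cor:dual} gives $\mc E(h)=\inf_\nu\|\varepsilon_\nu\|_\infty$. The infimum is unchanged if $\nu$ is required to have finite support.

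On $\omega<\Omega$, the distributional Fourier transform $\mc F\zeta_0$ is the function $H(\omega)=G(\ii\omega-\ii\Omega)$. Stirling's formula gives
$$|H(\omega)|\asymp(\Omega-\re\omega)^{-1/2}e^{-\pi(\Omega-\re\omega)/2},$$
uniformly for $\re\omega\le\Omega-1$ and $|\im\omega|\le2$.

For the lower bound, fix a real even $a\in C_c^\infty(-1,1)$ with $\int a=1$. Pairing $\mc F\varepsilon_\nu$ with $a/H$ gives
$$\int a\,(\mc F\nu+\ii)\dd\omega=\int\varepsilon_\nu\,\mc F(a/H)\dd t.$$
The left side has imaginary part $1$, because $\nu$ is real. By Cauchy's estimates on $|\omega|\le2$, the $C^2$ norm of $a/H$ is $O(\Omega^{1/2}e^{\pi\Omega/2})$. The same then holds for $\|\mc F(a/H)\|_{L^1}$, and the lower bound follows.

For the upper bound, let $\chi$ be smooth, real, and odd, with $|\chi|\le1$ and $\chi=1$ on $[1,\infty)$. Choose $\mc F\nu=-\ii\chi(\omega)e^{-\epsilon\omega^2}$, so that
$$\mc F\nu+\ii=\ii(1-e^{-\epsilon\omega^2})+\ii(1-\chi)e^{-\epsilon\omega^2}.$$
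The contribution of the first term to $\varepsilon_\nu$ tends uniformly to zero as $\epsilon\downarrow0$, since $\zeta_0$ is bounded and uniformly continuous. That of the second is at most $\pi^{-1}\int_{-\infty}^1|H|\dd\omega=O(\Omega^{-1/2}e^{-\pi\Omega/2})$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
This paper has examined whether the choice of dictionary can make a lifted observer arbitrarily accurate, uniformly over initial states. With generic smooth outputs, at least one sensor is needed for each connecting orbit. This count is exact when the maximal invariant set consists of finitely many hyperbolic critical elements and connecting orbits. For the van der Pol oscillator, a polynomial output escapes the obstruction only through an exact linear differential relation with the state.

The positive results are existence statements for noise-free measurements. The dictionary in Theorem~\ref{th:distance} depends on $f$ and need not contain the state coordinates, and we have not bounded its size or the sensitivity of the observer to noise. It remains open whether monomial dictionaries with the gain of \cite{ye} approach the floor, and whether Theorem~\ref{th:vdp} extends to other polynomial systems with infinitely many connecting orbits.

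\end{document}
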